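\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\hyp}[1]{\textbf{\textit{#1}}}

\title{A Perpetual Adiabatic Law for Optimal Trajectories of Fully Actuated Impulsive Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the switching manifolds and jumps of a hybrid system vary at a slow rate $\ep$, the Hamiltonian changes slightly at every switching. We determine what these changes add up to. The systems considered are fully actuated, evolve in compact domains, jump to points away from the next switching manifolds, and have uniformly convex running costs of quadratic growth. For a globally optimal trajectory of duration at least $1/\ep$, with mean switching rates bounded above and below, the Hamiltonian stays within $C\sqrt{\ep}$ of the effective Hamiltonian of the frozen system, evaluated at one constant vector of switching prices. The constant $C$ is independent of the horizon, the dimension is arbitrary, and no ergodicity or integrability is assumed. The order $\sqrt{\ep}$ is sharp. The law can fail for extremals which are not globally optimal, and for compact control sets.
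\end{abstract}

\bigskip
Taringoo and Caines \cite{TC1,TC2} state the Hybrid Minimum Principle (HMP) for one switching with a time varying switching manifold and jump \cite[Theorem 3.1]{TC2}, and for multiple switchings with time invariant data \cite[Theorem 5.3]{TC2}. In the first case the adjoint and the Hamiltonian satisfy
\begin{equation}\label{hmp}
p^{-}=T^{*}\zeta(p^{+})+\mu\,dN_{x},\qquad
H^{-}=H^{+}-D^{*}_{t}\zeta(p^{+})-\mu\Big\langle dN_{t},\frac{\partial}{\partial t}\Big\rangle ,
\end{equation}
where $\zeta$ is the jump and $dN_x\oplus dN_t$ is conormal to the switching manifold in $\M\times\R$. Later treatments \cite{CO,PC,Zhou} also give such relations one switching at a time. We ask what happens when the two cases are combined: \emph{what is the sum of the discontinuities of the Hamiltonian along an optimal trajectory with very many switchings?} If the data vary at the rate $\ep$, adding the bounds given by (\ref{hmp}) allows a change of order one after $1/\ep$ switchings, and exponential growth after that.

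In mechanics this is the problem of adiabatic invariance. For slowly periodic systems with one degree of freedom and a twist condition, the action is nearly conserved for all time \cite{Arnold}. With more degrees of freedom, the classical results require integrability or ergodicity and apply to most initial conditions on times of order $1/\ep$; see \cite{GRT}. Resonances \cite{IN} and hyperbolic orbits \cite{GT} can destroy the invariants. We show that global optimality restores a law valid for all time and in every dimension. To our knowledge no such law has been stated before. The paper is divided as follows:
\begin{enumerate}
\item Slowly Varying Switching Manifolds and Impulsive Jumps,
\item Multiple Switchings and the Adiabatic Law for the Hamiltonian,
\item Minimum Energy Problems and an Explicit Invariant,
\item Sharpness of the Error Estimate,
\item Non-Optimal Extremals and Compact Control Sets.
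\end{enumerate}
The three theorems are proved in Appendices \ref{appA}--\ref{appC}.

\section{Slowly Varying Switching Manifolds and Impulsive Jumps}
\label{sec1}

Let $\M$ be a compact Riemannian manifold. The discrete states $q\in Q$ and the transition types $e\in E$ are the vertices and edges of a finite strongly connected directed graph, in which loops and multiple edges are allowed. The edge $e$ goes from $e^{-}$ to $e^{+}$. We put $m=|Q|$ and $d=|E|\geq1$.

To each $q$ we attach a compact connected domain $D_q\subset\M$ with smooth boundary. This boundary is the disjoint union of nonempty sets $\Sw_e$, $e^{-}=q$, each of which is a union of boundary components. A \emph{phase} $s\in\R$ moves these sets through diffeomorphisms $\varphi_{q,s}$ of $\M$:
\[
D_q(s)=\varphi_{q,s}(D_q),\qquad \Sw_e(s)=\varphi_{e^{-},s}(\Sw_e).
\]
The jumps are maps $\zeta_e:\M\times\R\to\M$, which need not be invertible. The system is fully actuated, that is, $\dot x=u\in T_x\M$, and the running costs are $l_q(x,u,s)$. We use three hypotheses.

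\medskip
\noindent\hyp{B1}: The maps $\varphi_{q,s}(x)$, $\varphi^{-1}_{q,s}(x)$ and $\zeta_e(x,s)$ are smooth in $(x,s)$, and their derivatives up to order three are bounded on $\M\times\R$.

\medskip
\noindent\hyp{B2}: There is $r>0$ such that, whenever $x\in\Sw_e(s)$, the point $\zeta_e(x,s)$ lies in $D_{e^{+}}(s)$ at distance at least $r$ from its boundary.

\medskip
\noindent\hyp{B3}: The $l_q$ are smooth and, for some $\kappa>0$ and in a fixed finite atlas of relatively compact charts,
\[
\partial_u^2l_q\geq\kappa I,\qquad
|\partial_{(x,s)}^{\,i}\partial_u^{\,j}l_q|\leq\kappa^{-1}(1+|u|)^{2-j},\quad i+j\leq2 .
\]

Let $s(\cdot)$ be an affine function. A \emph{trajectory with phase $s(\cdot)$} on $[a,b]$ is a right continuous map $\gamma=(q(\cdot),x(\cdot))$ with finitely many switching times in $(a,b]$, such that $x(t)\in\operatorname{int}D_{q(t)}(s(t))$ for all $t$. Between switchings $q$ is constant and $x$ is of class $W^{1,2}$. At a switching time $t_i$ of type $e$, the discrete state passes from $e^{-}$ to $e^{+}$ and
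\[
x(t_i^{-})\in\Sw_e(s(t_i)),\qquad x(t_i)=\zeta_e(x(t_i^{-}),s(t_i)).
\]
We denote the duration by $\tau(\gamma)=b-a$, the vector of the numbers of switchings of each type by $k(\gamma)\in\mathbb{Z}^E$, and the cost by
\[
J(\gamma)=\int_a^b l_{q(t)}(x(t),\dot x(t),s(t))\,dt .
\]
The actual system has phase $s(t)=\ep t$. A trajectory with constant phase $s$ is said to be \emph{frozen at $s$}.

A trajectory $\gamma^o=(q^o,x^o)$ of the actual system on $[t_0,t_f]$ is \emph{optimal} if it minimizes $J$ among all trajectories with the same initial and final hybrid states and the same vector $L=k(\gamma^o)$. Solutions of problems with a terminal cost and prescribed $L$ have this property. When the graph is a cycle, prescribing $L$ amounts to prescribing the sequence of transitions, as in \cite{TC1}. The adjoint and the Hamiltonian along $\gamma^o$ are
\[
p^o=-\partial_u l_{q^o}(x^o,\dot x^o,\ep t),\qquad
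H(t)=l_{q^o}(x^o,\dot x^o,\ep t)+\langle p^o,\dot x^o\rangle .
\]

In our definition a switching is forced at the first contact with the boundary, and an optimal trajectory is assumed to be given. The results and proofs are the same under two other conventions. One may require every arrival to be transversal, as in \cite{TC1}. One may instead allow $x(t)$ to touch the boundary without switching. In the latter case the direct method gives an optimal trajectory whenever the constraints are feasible and the initial state is interior.

\section{Multiple Switchings and the Adiabatic Law for the Hamiltonian}
\label{sec2}

Suppose that the system is frozen at $s$ and that each switching of type $e$ earns a price $c_e\in\R$. The \emph{effective Hamiltonian} is the best long run net cost per unit time:
\begin{gather*}
W_\tau(s,c)=\inf\{J(\beta)-c\cdot k(\beta):\ \beta\text{ frozen at }s,\ \tau(\beta)=\tau\},\\
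\overline H(s,c)=\lim_{\tau\to\infty}W_\tau(s,c)/\tau .
\end{gather*}
The limit exists by Lemma \ref{leff}. We use the $\ell^1$ norm for switching counts and the $\ell^\infty$ norm for prices.

\begin{theorem}\label{t1}
Assume \hyp{B1}--\hyp{B3} and let $\rho\geq1$. There are $C,\ep_0>0$, depending only on $\M$, the graph, the $D_q$, the constants in \hyp{B1}--\hyp{B3} and $\rho$, with the following property. Let $0<\ep\leq\ep_0$, and let $\gamma^o$ be an optimal trajectory with
\begin{equation}\label{rates}
T:=t_f-t_0\geq1/\ep,\qquad T/\rho\leq L_e\leq\rho T\quad\text{for all }e\in E .
\end{equation}
Then there is a constant vector $c\in\R^E$, $|c|\leq C$, such that for almost every $t\in[t_0,t_f]$ we have $|\dot x^o(t)|\leq C$ and
\begin{equation}\label{law}
|H(t)-\overline H(\ep t,c)|\leq C\sqrt\ep .
\end{equation}
Moreover, with $\Phi(c')=c'\cdot L+\int_{t_0}^{t_f}\overline H(\ep t,c')\,dt$, we have for every $c'\in\R^E$
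\begin{equation}\label{cost}
\Phi(c')-C(1+|c'|^2)\sqrt\ep\,T\ \leq\ J(\gamma^o)\ \leq\ \Phi(c)+C\sqrt\ep\,T .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

There is no upper bound on $T$, and the data need not be periodic in $s$. If the $l_q$ do not depend on $s$ and switchings are forced, then $H$ is constant between switchings. In that case (\ref{law}) answers our question: for almost all $t<t'$,
\[
\sum_{t<t_i\leq t'}\big(H(t_i^{+})-H(t_i^{-})\big)=\overline H(\ep t',c)-\overline H(\ep t,c)+O(\sqrt\ep).
\]
In particular, whenever the switching manifolds and jumps return to an earlier configuration, the intervening discontinuities cancel to within $2C\sqrt\ep$, however many there are.

The function $-\overline H(s,\cdot)$ is a hybrid counterpart of Mather's $\alpha$-function \cite{Mather}. Carneiro \cite{Carneiro} identified that function with the energy of minimizing measures of autonomous Lagrangians. The estimate (\ref{cost}) is analogous to the homogenization rate of Han and Jang \cite{HJ}, which concerns value functions. The new assertion is (\ref{law}): it is pointwise along each optimal trajectory, and one $c$ serves for the whole horizon.

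The proof moves switchings between distant parts of the trajectory and obtains $c$ by separation. It borrows three devices. These are the freezing of the data on intervals of length $\ep^{-1/2}$ (see \cite{HJ}), the spreading of a time shift over a long interval (see \cite{DS}), and the cutting of a curve into boundedly many pieces which carry a prescribed share of it (see \cite{Burago,TY}).

\section{Minimum Energy Problems and an Explicit Invariant}
\label{sec3}

Let $\mathcal L_j(s)$ be the infimum of the lengths of the trajectories frozen at $s$ with $j$ switchings, where jumps do not count towards length. This sequence is superadditive, and $(j-1)r\leq\mathcal L_j(s)\leq Cj$. Hence the \emph{least mean length per switching}
\[
\lambda(s)=\lim_{j\to\infty}\mathcal L_j(s)/j
\]
exists and lies in $[r,C]$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{t1}, suppose that the graph is a cycle (possibly a single loop) and that $l_q=\frac12|u|^2$. Let $\bar c$ be the mean of the entries of $c$, and let $\bar c_+=\max(\bar c,0)$. Then $\overline H(s,c)=-\bar c_+^{\,2}/(2\lambda(s)^2)$ for all $s$ and $c$. For almost every $t$,
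\begin{equation}\label{fermi}
|\dot x^o(t)|\,\lambda(\ep t)=\frac{|L|}{\Lambda}+O(\sqrt\ep),\qquad
\Lambda=\int_{t_0}^{t_f}\frac{dt}{\lambda(\ep t)^2},
\end{equation}
uniformly in $T$.
\end{corollary}
\begin{proof}
On a cycle the entries of $k(\beta)$ differ by at most one, so $c\cdot k(\beta)=\bar c\,|k(\beta)|+O(|c|)$. The Cauchy--Schwarz inequality and reparametrization to nearly constant speed give
\[
W_\tau(s,c)=\inf_{j\geq0}\Big(\frac{\mathcal L_j(s)^2}{2\tau}-\bar c\,j\Big)+O(|c|).
\]
Thus $\overline H=\inf_{y\geq0}(\lambda^2y^2/2-\bar c\,y)$, which is the stated formula.

Put $c_*=|L|/\Lambda$. Both $c_*$ and $\Lambda/T$ lie between positive constants. We have $\Phi(c)\leq c_*^2\Lambda/2+C$ and $\Phi(c_*,\dots,c_*)=c_*^2\Lambda/2$. So (\ref{cost}) gives $J(\gamma^o)=c_*^2\Lambda/2+O(\sqrt\ep\,T)$. Since $H=-\frac12|\dot x^o|^2$, integration of (\ref{law}) gives $J(\gamma^o)=\bar c_+^{\,2}\Lambda/2+O(\sqrt\ep\,T)$. Hence $\bar c_+^{\,2}=c_*^2+O(\sqrt\ep)$, and (\ref{fermi}) follows from (\ref{law}).
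\end{proof}

For a particle between two slowly moving walls, speed times width is the classical adiabatic invariant. Formula (\ref{fermi}) extends it to optimal trajectories in any dimension, with $\lambda$ in place of the width.

\section{Sharpness of the Error Estimate}
\label{sec4}

For the particle between two walls the error is $O(\ep)$. An optimal trajectory may have a larger error, because it ignores a better route that is available too briefly to repay the cost of changing to it. The following system exhibits this.

Let $\M=\R^2/(100\mathbb Z)^2$, with one discrete state, one transition type and $l=\frac12|u|^2$. Let $o_1,o_2,o_3$ be the vertices of an equilateral triangle centred at the origin, with $|o_j|=6$. Fix $\alpha=1/100$ and an irrational $\omega\in(0,1/10)$, and put
\begin{equation}\label{ex}
\lambda_1(s)=2+\alpha\sin s,\qquad\lambda_2(s)=2-\alpha\sin s,\qquad\lambda_3(s)=2+\alpha\sin\omega s .
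\end{equation}
The domain $D(s)$ is the complement of the three open discs with centres $o_j$ and radii $3-\lambda_j(s)$. The jump is time invariant and sends a neighbourhood of the $j$th disc to the point $w_j=o_j/2$. Hypotheses \hyp{B1}--\hyp{B3} hold, with $\varphi_s$ a radial rescaling near each circle.

\begin{theorem}\label{t2}
For the system (\ref{ex}) there is $\delta_0>0$ with the following property. For every sufficiently small $\ep$ there is an optimal trajectory, with $T=1/\ep$ and $L=\lfloor T/2\rfloor$, such that
\[
\inf_{c\in\R}\ \operatorname*{ess\,sup}_{t}\ |H(t)-\overline H(\ep t,c)|\geq\delta_0\sqrt\ep .
\]
This holds even if $t$ is restricted to the middle third of the horizon.
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\section{Non-Optimal Extremals and Compact Control Sets}
\label{sec5}

Theorem \ref{t1} cannot be deduced from the HMP alone. The next result adapts the acceleration mechanism found for billiards by Gelfreich and Turaev \cite{GT}.

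\begin{theorem}\label{t3}
For the system (\ref{ex}) there is $C$ such that, for every sufficiently small $\ep$, there is a trajectory on $[0,\infty)$ with the following properties. Its switchings are transversal. With $p=-\dot x$, it satisfies the Hamiltonian equations, the minimization condition and (\ref{hmp}). Its speed satisfies
\[
C^{-1}e^{\ep t/C}\leq|\dot x(t)|\leq Ce^{C\ep t}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

On $[0,n/\ep]$, with $n$ large and fixed, this extremal satisfies (\ref{rates}) with $\rho$ independent of $\ep$. Yet $|\dot x|\lambda$ changes by a large factor, so (\ref{law}) fails for every $c$.

The free choice of speed is also needed. Take $D=[-3,0]$ inside a circle and $l=u^2/2$, and impose $|u|\leq1$. Let both ends of $D$ jump to $-\lambda(s)$, where $\lambda(s)=1+\ep^3\sin(2\pi s/\ep)$. These data depend on $\ep$, but they satisfy \hyp{B1} and \hyp{B2} with uniform constants. Prescribe $L$ switchings, $x(0)=-1$ and $x(L+\frac12)=-\frac12$. Since $t\mapsto t+\lambda(\ep t)$ is increasing, induction gives $t_i\geq i$. The final condition then forces $t_i=i$ and $u\equiv1$, so this trajectory is optimal. Every adjoint satisfying the HMP with cost multiplier one has $p\leq-1$ and $H=\frac12+p$, and (\ref{hmp}) gives $p^{-}=(1+2\pi\ep^3)p^{+}$. The data have period one in $t$, but the values of $H$ on the first and last arcs differ by at least $(1+2\pi\ep^3)^L-1$. No estimate of the form (\ref{law}) can therefore hold uniformly in $T$.

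\appendix
\section{Proof of Theorem \ref{t1}}
\label{appA}

Constants have the dependence stated in the theorem, and $\ep_0\leq1$ is decreased finitely many times. Adding a common constant to the $l_q$ does not affect the statement, so we assume $l_q\geq C^{-1}(1+|u|^2)$. All phases have slope $0$ or $\ep$. Switchings on $[a,b]$ are always counted in $(a,b]$, so that $k$, like $J$, is additive under concatenation. For an interval $I\subset[t_0,t_f]$, we write $J(I)$ and $k(I)$ for the cost and count of $\gamma^o|_I$.

\begin{lemma}\label{lconn}
There is $C_1$ such that the following hold.

(i) Let $\tau>0$, and take admissible hybrid states $(q,x)$ at time $a$ and $(q',x')$ at time $a+\tau$. For any walk of $j\geq0$ edges from $q$ to $q'$, these states are joined by a trajectory which follows the walk and costs at most $C_1(\tau+(j+1)^2/\tau)$.

(ii) A trajectory $\gamma$ with $j\geq1$ switchings satisfies $(j-1)^2\leq C_1\tau(\gamma)J(\gamma)$.
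\end{lemma}
\begin{proof}
Put $z=\varphi^{-1}_{q,s(t)}(x)\in D_q$. By \hyp{B1}, $1+|\dot z|$ and $1+|\dot x|$ are comparable. Any two points of $D_q$ are joined by a curve of bounded length which meets the boundary at most at its ends, and does so transversally. For (i), use $j+1$ such curves, each traversed at constant speed in time $\tau/(j+1)$. For (ii), \hyp{B2} shows that $z$ travels a distance at least $r/C$ between consecutive switchings. Thus $j-1\leq C\int(1+|\dot x|)\,dt$, and the Cauchy--Schwarz inequality applies.
\end{proof}

We call the trajectories in (i) \emph{connectors}. A \emph{unit connector} has $\tau=1$ and follows a shortest walk. It has fewer than $m$ switchings and bounded cost.

\begin{lemma}\label{leff}
The limit $\overline H(s,c)$ exists, and for $\tau\geq1$
\begin{equation}\label{eff}
W_\tau(s,c)\leq\tau\overline H(s,c)\leq W_\tau(s,c)+C(1+|c|^2).
\end{equation}
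\end{lemma}
\begin{proof}
By Lemma \ref{lconn}(ii),
\begin{equation}\label{coer}
J(\beta)-c\cdot k(\beta)\geq\tfrac12J(\beta)-C(1+|c|^2)(1+\tau(\beta)).
\end{equation}
A trajectory at rest gives $W_\tau\leq C\tau$, and $W_\tau$ is superadditive in $\tau$. By Fekete's lemma the limit exists and equals $\sup_\tau W_\tau/\tau$. Also $|\overline H|\leq C(1+|c|^2)$. Joining copies of a trajectory by unit connectors gives $(\tau+1)\overline H\leq W_\tau+C(1+|c|)$, which completes the proof of (\ref{eff}).
\end{proof}

The next lemma lets a trajectory follow a change of phase.

\begin{lemma}\label{ldef}
There is $\sigma_0>0$ such that every trajectory $(q,x)$ with phase $s(\cdot)$ has a deformation $X(t,\sigma)$, $|\sigma|\leq\sigma_0$, with the following properties. First, $X(t,0)=x(t)$. Second, $(q,X(\cdot,\sigma))$ is a trajectory with phase $s(\cdot)+\sigma$ and with the same switching times and types. Third, on the $i$th arc $X(t,\sigma)=\Theta_i(x(t),s(t),\sigma)$, where the derivatives of $\Theta_i$ up to order three are bounded by $C$.
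\end{lemma}
\begin{proof}
Let the $i$th arc begin at a switching time $t_i$ of type $e$. Put $s_i=s(t_i)$, $z_i=\varphi^{-1}_{e^{-},s_i}(x(t_i^{-}))\in\Sw_e$ and
\[
\xi_i(\sigma)=\varphi^{-1}_{e^{+},s_i+\sigma}\Big(\zeta_e\big(\varphi_{e^{-},s_i+\sigma}(z_i),s_i+\sigma\big)\Big).
\]
By \hyp{B1} and \hyp{B2}, a normal coordinate ball of fixed radius centred at $\xi_i(0)$ lies in the interior of $D_{e^{+}}$. In these coordinates put $\Psi_{i,\sigma}(z)=z+\chi(z)\xi_i(\sigma)$, where $\chi$ is a fixed cutoff supported in the ball and $\chi(0)=1$. Extend $\Psi_{i,\sigma}$ by the identity. For $|\sigma|\leq\sigma_0$ it is a diffeomorphism of $D_{e^{+}}$ which is the identity near the boundary and sends $\xi_i(0)$ to $\xi_i(\sigma)$. On the initial arc take $\Psi_{0,\sigma}=\mathrm{id}$. If $q$ is the discrete state of the $i$th arc, define
\[
\Theta_i(\cdot,s,\sigma)=\varphi_{q,s+\sigma}\circ\Psi_{i,\sigma}\circ\varphi^{-1}_{q,s}.
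\]
This map carries $D_q(s)$ diffeomorphically onto $D_q(s+\sigma)$. We have $X(t_i^{-},\sigma)=\varphi_{e^{-},s_i+\sigma}(z_i)$ and $X(t_i,\sigma)=\varphi_{e^{+},s_i+\sigma}(\xi_i(\sigma))$, so the switching conditions hold. The bounds follow from \hyp{B1}.
\end{proof}

Let $\gamma$ have phase $s(\cdot)$, and let $\tilde s(\cdot)$ be another phase with $|\tilde s-s|\leq\delta\leq\sigma_0$ on the interval of $\gamma$. Then $X(t,\tilde s(t)-s(t))$ defines a trajectory $\tilde\gamma$ with phase $\tilde s$. Positions change by $O(\delta)$ and velocities by $O((\delta+\ep)(1+|\dot x|))$. By \hyp{B3},
\begin{equation}\label{freeze}
k(\tilde\gamma)=k(\gamma),\qquad J(\tilde\gamma)\leq\big(1+C_2(\delta+\ep)\big)J(\gamma).
\end{equation}

We next show that a bounded error in the switching count can be repaired at bounded cost.

\begin{lemma}\label{lcount}
For every integer $B\geq0$ there is $C(B)$ with the following property. Suppose that $T\geq C(B)$, and let $\gamma$ be a trajectory of the actual system on $[t_0,t_f]$ with the end states of $\gamma^o$ and $|k(\gamma)-L|\leq B$. Then $J(\gamma^o)\leq J(\gamma)+C(B)$.
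\end{lemma}
\begin{proof}
To \emph{empty} an interval means to replace the trajectory on it by a connector along a shortest walk. Fix an integer $K_0\geq2$ with $(K_0-1)^2/C_1\geq C_1m^2+1$. By Lemma \ref{lconn}, emptying an interval of length $\tau$ with at least $K_0$ switchings increases the cost by at most
\begin{equation}\label{empty}
C_1\tau-1/\tau .
\end{equation}

Put $K=\max(K_0,B+dm+1)$ and $K'=4\rho K(1+2d\rho)$. We treat the types $e$ one after another. Suppose that all entries of the current count lie in $[T/(2\rho),2\rho T]$. For large $T$ there are then at least $T/(4\rho K)$ nonoverlapping intervals, each with exactly $K$ switchings of type $e$. Their lengths and their total numbers of switchings add up to at most $(1+2d\rho)T$. So one of them has length at most $K'$ and at most $K'$ switchings. Empty that interval. The cost increases by at most $C_1K'$, and the count changes by at most $K'+m$. By (\ref{rates}), the supposition on the count holds at all $d$ steps if $T$ is large.

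The final count $k$ satisfies $k_e\leq L_e+B-K+dm\leq L_e-1$ for every $e$, and $|L-k|\leq B+d(K'+m)$. Both $L$ and $k$ count the edges of walks with the same ends. Hence the multigraph with $L_e-k_e\geq1$ copies of each $e$ has equal in-degree and out-degree at each vertex, and it is strongly connected. It therefore has an Euler circuit starting at any vertex.

Some interval of length one contains at most $2d\rho$ switchings of the current trajectory. Replace the trajectory there by a connector which follows the same walk and then the Euler circuit. The count becomes $L$, and the cost increases by a bounded amount. Optimality of $\gamma^o$ gives the claim.
\end{proof}

The lemma will be used for only two values of $B$, so $T\geq C(B)$ is ensured by the choice of $\ep_0$.

From now on $X$ is the deformation of $\gamma^o$. Let $\theta$ be continuous and piecewise $C^1$ on $[a,b]\subset[t_0,t_f]$, with $|\ep\theta|\leq\sigma_0$ and $|\dot\theta|\leq\frac12$. The formula
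\[
\gamma_\theta(t+\theta(t))=\big(q^o(t),X(t,\ep\theta(t))\big)
\]
defines a trajectory of the actual system on $[a+\theta(a),b+\theta(b)]$, with count $k([a,b])$.

\begin{lemma}\label{ltime}
We have $|\dot x^o|\leq C$ almost everywhere. There is a Lipschitz function $G$ on $[t_0,t_f]$ with
\begin{equation}\label{G}
|G|\leq C,\qquad|\dot G|\leq C\ep,\qquad|G-H|\leq C\ep\quad\text{a.e.},
\end{equation}
such that for every $\theta$ as above
\begin{equation}\label{retime}
J(\gamma_\theta)\leq J([a,b])+G(b)\theta(b)-G(a)\theta(a)+C\int_a^b(\ep^2\theta^2+\dot\theta^2)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
A change of variables gives $J(\gamma_\theta)=\int_a^bF(t,\ep\theta,\dot\theta)\,dt$, where
\[
F(t,\sigma,\eta)=(1+\eta)\,l_{q^o(t)}\Big(X(t,\sigma),\frac{\partial_tX+\ep\eta\,\partial_\sigma X}{1+\eta},\ \ep t+\sigma\Big).
\]
By \hyp{B3} and Lemma \ref{ldef}, the first and second derivatives of $F$ in $(\sigma,\eta)$ are bounded by $C(1+|\dot x^o(t)|^2)$, which is integrable. Put
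\[
g(t)=\partial_\sigma F(t,0,0),\qquad G(t)=\partial_\eta F(t,0,0)=H(t)-\ep\langle p^o(t),\partial_\sigma X(t,0)\rangle .
\]
If $\theta$ is smooth and vanishes at $t_0$ and $t_f$, then its small multiples give competitors of $\gamma^o$. Hence $\int(\ep g\theta+G\dot\theta)\,dt=0$. It follows that $G$ has an absolutely continuous representative, with $\dot G=\ep g$.

Consider an interval of length $\tau$ with exactly $K_0$ switchings of $\gamma^o$. Empty it and apply Lemma \ref{lcount} with $B=K_0+m$. By (\ref{empty}), $1/\tau\leq C_1\tau+C$, so $\tau\geq1/C$. Thus every interval $I$ of length one has $|k(I)|\leq C$. Comparison with a connector along the same walk gives $J(I)\leq C$. Therefore $\int_I(|G|+|\dot G|)\,dt\leq C$, and so $|G|\leq C$. By uniform convexity,
\[
C^{-1}|\dot x^o|^2-C\leq-H\leq|G|+C\ep(1+|\dot x^o|).
\]
This bounds $\dot x^o$, and (\ref{G}) follows. Finally, (\ref{retime}) is Taylor's formula for $F$, because the first order term $\ep g\theta+G\dot\theta$ is the derivative of $G\theta$.
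\end{proof}

Put $P=\ep^{-1/2}$, $N=(d+2)^2$ and $C_3=(2N+4)C_2$. Divide $[t_0,t_f]$ into \emph{cells}, which are intervals with lengths between $P/2$ and $P$. A \emph{deletion} is a nondegenerate interval $I$ contained in a cell. An \emph{insertion} is a pair $(t,\beta)$, where $t\in[t_0,t_f]$ and $\beta$ is a trajectory frozen at $\ep t$ with $0\leq\tau(\beta)\leq P$. Their \emph{reduced costs} are
\[
R(I)=J(I)-\int_IG\,dt,\qquad R(t,\beta)=(1+C_3\sqrt\ep)J(\beta)-G(t)\tau(\beta).
\]
In the following exchange inequality, the constant does not depend on how far apart the deletions and insertions are.

\begin{lemma}\label{lexch}
Consider at most $N$ deletions and insertions in total, the deletions being nonoverlapping. If $|\sum k(\beta)-\sum k(I)|\leq1+dN$, then
\[
\sum R(t,\beta)-\sum R(I)\geq-C_4 .
\]
\end{lemma}
\begin{proof}
To a deletion $I$ assign the \emph{gap} $I$ and the number $h=1-|I|$. To an insertion $(t,\beta)$ assign a one point gap, at the left end of a cell containing $t$, and the number $h=\tau(\beta)+2$. No end of a cell is interior to a deletion. We can therefore list the gaps as $[a_j,b_j]$, $1\leq j\leq n\leq N$, with $b_j\leq a_{j+1}$. The corresponding numbers satisfy $|h_j|\leq2P$. Put $b_0=t_0$ and $a_{n+1}=t_f$. The \emph{pieces} are the possibly degenerate intervals $[b_i,a_{i+1}]$, $0\leq i\leq n$.

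Choose an interval $U_j\subset[t_0,t_f]$ of length $1/\ep$ containing the $j$th gap. The gaps have total length at most $NP\leq1/(2\ep)$. Hence there is a continuous, nondecreasing, piecewise affine function $\psi_j$ which has slope at most $2\ep$, is constant on every gap, equals $0$ up to the left end of $U_j$, and equals $1$ from its right end on. On the $i$th piece put
\[
\theta_i(t)=\sum_{j\leq i}h_j-\sum_{j=1}^nh_j\psi_j(t).
\]
Then $\theta_0(t_0)=\theta_n(t_f)=0$ and $\theta_j(b_j)=\theta_{j-1}(a_j)+h_j$. Also $|\theta_i|\leq2NP$, $|\dot\theta_i|\leq4N\sqrt\ep$, and $\theta_i=0$ outside $\bigcup_jU_j$. For small $\ep$, Lemma \ref{ltime} applies on each piece, and the integrals in (\ref{retime}) add up to at most $(N/\ep)\cdot20N^2\ep=20N^3$. By (\ref{G}) and $\ep P^2=1$, the boundary terms add up to
\[
\sum_{j=1}^n\big(G(a_j)\theta_{j-1}(a_j)-G(b_j)\theta_j(b_j)\big)=-\sum_{j=1}^nG(a_j)h_j+O(1).
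\]
For the same reason, $-G(a_j)h_j$ equals $\int_IG\,dt+O(1)$ for a deletion, and $-G(t)\tau(\beta)+O(1)$ for an insertion.

Between $\gamma_{\theta_{j-1}}$ and $\gamma_{\theta_j}$ there remains a time interval of length $b_j-a_j+h_j$. For a deletion this length is one, and we fill it with a unit connector. For an insertion it is $\tau(\beta)+2$. We translate $\beta$ to the middle of this interval, which places it within time $(2N+3)P$ of $t$. By (\ref{freeze}), it can be converted into a trajectory of the actual system with cost at most $(1+C_3\sqrt\ep)J(\beta)$. We attach this trajectory by two unit connectors.

The result is a trajectory $\gamma$ on $[t_0,t_f]$ with the end states of $\gamma^o$. It satisfies
\[
J(\gamma)\leq J(\gamma^o)+\sum R(t,\beta)-\sum R(I)+C,\qquad|k(\gamma)-L|\leq1+dN+2Nm .
\]
Lemma \ref{lcount} completes the proof.
\end{proof}

We use the following theorem of Stromquist and Woodall \cite{SW}. \emph{Given $n$ nonatomic probability measures on a compact interval and $w\in[0,1]$, there is a union of at most $n$ subintervals which has measure $w$ for each of them.}

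\begin{lemma}\label{lprice}
There is $c\in\R^E$ with $|c|\leq C_4$ such that, for every insertion $(t,\beta)$ and every cell $I$,
\begin{equation}\label{price}
R(t,\beta)-c\cdot k(\beta)\geq-C_4,\qquad R(I)-c\cdot k(I)\leq C_4 .
\end{equation}
\end{lemma}
\begin{proof}
We first take fractions. Consider a cell or an insertion, with time interval $[a,b]$, count $k$ and reduced cost $R$, and let $w\in[0,1]$. The number $R$ is the integral of a density on $[a,b]$, whose positive and negative parts define two nonatomic measures. For each $e$, let $t^e_1<t^e_2<\cdots$ be the switching times of type $e$, put $t^e_0=a$, and spread a unit mass uniformly over each $[t^e_{i-1},t^e_i]$. The mass of any subinterval then differs by at most one from its number of switchings of type $e$. Apply the Stromquist--Woodall theorem to these $d+2$ measures, after discarding the zero ones and normalizing. We obtain at most $d+2$ nonoverlapping subintervals whose reduced costs add up to $wR$, and whose counts add up to a vector within $d(d+2)$ of $wk$. The restrictions to these subintervals are again deletions or insertions.

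Let $Z\subset\R^E\times\R$ consist of the points $(k(\beta),R(t,\beta))$ for all insertions and the points $(-k(I),-R(I))$ for all cells. Let $(\nu,y)\in\operatorname{conv}Z$ with $|\nu|\leq1$. By Carath\'eodory's theorem it is a convex combination of at most $d+2$ distinct points of $Z$, so no cell is used twice. Replace each term by its fraction, with $w$ equal to the weight of that term. This gives at most $N$ insertions and nonoverlapping deletions. Their signed reduced costs add up to $y$, and their signed counts add up to a vector within $dN$ of $\nu$. By Lemma \ref{lexch}, $y\geq-C_4$.

An insertion of duration zero shows that $(0,0)\in Z$. By scaling towards this point, $\operatorname{conv}Z$ is disjoint from the open convex set $\{y<-C_4(1+|\nu|)\}$. That set projects onto $\R^E$, so a separating hyperplane is the graph of an affine function $c\cdot\nu+y_0$. Thus $y\geq c\cdot\nu+y_0$ on $Z$, and $c\cdot\nu+y_0\geq-C_4(1+|\nu|)$ for all $\nu$. The second inequality gives $y_0\geq-C_4$ and $|c|\leq C_4$. The first then gives (\ref{price}).
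\end{proof}

We can now prove Theorem \ref{t1}.

\begin{proof}
The speed bound is part of Lemma \ref{ltime}. Take $c$ from Lemma \ref{lprice}, and fix $t\in[t_0,t_f]$.

Let $\beta$ be frozen at $\ep t$, with duration $P$ and $J(\beta)-c\cdot k(\beta)\leq W_P(\ep t,c)+1$. Since $W_P\leq CP$, (\ref{coer}) gives $J(\beta)\leq CP$, and so $C_3\sqrt\ep\,J(\beta)\leq C$. By (\ref{eff}) and the first inequality of (\ref{price}),
\[
P\,\overline H(\ep t,c)\geq W_P(\ep t,c)\geq P\,G(t)-C .
\]

For the opposite bound, let $I$ be a cell containing $t$. Since $J(I)\leq CP$, (\ref{freeze}) converts $\gamma^o|_I$ into a trajectory frozen at $\ep t$ with cost at most $J(I)+C$. By (\ref{eff}), for every $c'$,
\begin{equation}\label{cell}
|I|\,\overline H(\ep t,c')\leq J(I)-c'\cdot k(I)+C(1+|c'|^2).
\end{equation}
For $c'=c$, the second inequality of (\ref{price}) and (\ref{G}) bound the right side by $|I|\,G(t)+C$. We conclude that $|G(t)-\overline H(\ep t,c)|\leq C/P=C\sqrt\ep$. Together with (\ref{G}) this proves (\ref{law}).

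There are at most $2\sqrt\ep\,T$ cells. Averaging (\ref{cell}) over $t\in I$ and summing over the cells gives the left inequality of (\ref{cost}). Summing the second inequality of (\ref{price}) gives
\[
J(\gamma^o)\leq c\cdot L+\int_{t_0}^{t_f}G\,dt+C\sqrt\ep\,T\leq\Phi(c)+C\sqrt\ep\,T,
\]
which is the right inequality.
\end{proof}

\section{Proof of Theorem \ref{t2}}
\label{appB}

\begin{proof}
The distance from $w_i$ to the $j$th circle is $\lambda_j(s)$ if $i=j$, and $\lambda_j(s)+\Delta$ otherwise, where $\Delta=\sqrt{63}-3\in(4.9,4.95)$. The distance from the origin to that circle is $\lambda_j(s)+3$. The segments realizing these distances point at $o_j$ and avoid the other discs. In particular $\lambda=\min_j\lambda_j$, and $\overline H=-c_+^2/(2\lambda^2)$ by Corollary \ref{cor}.

Put $\eta=\delta\sqrt\ep$, where $\delta\in(0,1)$ will be fixed in Step 2. Constants $C$ are independent of $\delta$ and $\ep$. Since $\omega$ is irrational, there is $s_0\in2\pi\mathbb Z$ with $|\sin\omega s_0+\eta|\leq\ep$. On the \emph{window} $|s-s_0|\leq2\eta$, each $\lambda_j$ equals $2+O(\eta)$ and is affine up to $O(\ep)$. With $\omega'=\omega\cos\omega s_0$,
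\begin{equation}\label{kink}
\lambda(s_0+\sigma)=2-\alpha\max(|\sigma|,\eta-\omega'\sigma)+O(\ep),\qquad|\sigma|\leq2\eta .
\end{equation}
The piecewise affine function on the right has corners at $\sigma=\eta/(1+\omega')$ and $\sigma=-\eta/(1-\omega')$. At each corner its slope changes by at least $0.9\alpha$.

\emph{Step 1: An optimal trajectory.} Take the horizon of length $T=1/\ep$ centred at $s_0/\ep$, with $L=\lfloor T/2\rfloor$ and both end states at the origin. Suppose that a trajectory switches on the circles $j_1,\dots,j_L$ at the times $t_1<\dots<t_L$, and put $t_{L+1}=t_f$. Its cost is at least
\begin{equation}\label{finite}
\sum_{i=1}^{L+1}\frac{\ell_i^2}{2(t_i-t_{i-1})},
\end{equation}
where $\ell_{L+1}=3$ and, for $i\leq L$, $\ell_i$ is the distance from the starting point of the $i$th arc to the circle $j_i$ at phase $\ep t_i$. All $\ell_i$ lie in $[1.99,7]$, so (\ref{finite}) attains its minimum over the $j_i$ and $t_i$. At a minimum put $v_i=\ell_i/(t_i-t_{i-1})$. Differentiation in $t_i$ gives
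\begin{equation}\label{speed}
v_{i+1}^2=v_i^2-2\ep\,v_i\lambda_{j_i}'(\ep t_i),\qquad1\leq i\leq L .
\end{equation}
Hence $|v_{i+1}-v_i|\leq2\alpha\ep$, and any two of the $v_i$ differ by at most $\alpha$. Their time average is $\sum\ell_i/T\in[0.99,3.6]$. Therefore $\frac12\leq v_i\leq4$ and $\frac13\leq t_i-t_{i-1}\leq14$.

The circles move with speed at most $\alpha\ep$. So for $i\leq L$, motion along the $i$th segment at speed $v_i$ first meets a circle at time $t_i$, and does so transversally. The last segment meets no circle. The resulting trajectory is admissible and has cost (\ref{finite}). It is therefore optimal.

\emph{Step 2: At most one change of circle in the window.} Call $i$ a \emph{change} if $j_i\neq j_{i-1}$. Suppose that $i<i'$ are successive changes, with $\ep t_i$ and $\ep t_{i'}$ in the window. Keep all times fixed and replace $j_i,\dots,j_{i'-1}$ by $j_{i-1}$. Then $\ell_i$ falls from more than $6.8$ to less than $2.1$, so the $i$th term of (\ref{finite}) falls by more than one. The length $\ell_{i'}$ does not increase. There are at most $C\eta/\ep$ intermediate terms, and each changes by at most $C\eta$. The total change is at most $-1+C\delta^2$. We fix $\delta$ so that this is negative, which contradicts minimality.

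\emph{Step 3: The error.} By Step 2, one of the intervals $(s_0-2\eta,s_0)$ and $(s_0,s_0+2\eta)$ contains $\ep t_i$ for no change $i$. For all switchings in that interval, $j_i$ is a fixed $j$ and $\ell_i=\lambda_j(\ep t_i)$. For consecutive switchings there,
\begin{align*}
v_{i+1}-v_i&=-\ep\lambda_j'(\ep t_i)+O(\ep^2),\\
\lambda_j(\ep t_{i+1})-\lambda_j(\ep t_i)&=\ep\lambda_j'(\ep t_i)\,\ell_{i+1}/v_{i+1}+O(\ep^2).
\end{align*}
Thus $v_i\lambda_j(\ep t_i)$ changes by $O(\ep^2)$ at each step. Let $\Sigma$ be the middle half of the chosen interval. For $\ep t\in\Sigma$ we obtain
\[
-2H(t)\,\lambda_j(\ep t)^2=A+O(\ep),
\]
with a constant $A\geq0.9$. On the other hand, for $s\in\Sigma$,
\[
-2\overline H(s,c)\,\lambda_j(s)^2=c_+^2\,\frac{\lambda_j(s)^2}{\lambda(s)^2}=c_+^2\big(1+\lambda_j(s)-\lambda(s)+O(\ep)\big).
\]
If $c_+^2\leq\frac12$, these two quantities differ by at least $0.3$ for small $\ep$. Suppose that $c_+^2>\frac12$. One corner of (\ref{kink}) lies in $\Sigma$, at distance at least $\eta/3$ from its ends. A second difference centred there shows that $\lambda_j-\lambda$ oscillates by at least $\eta/C-C\ep$ on $\Sigma$. The second quantity therefore oscillates by at least $\eta/C-C\ep$, while the first oscillates by $O(\ep)$. In both cases $|H-\overline H|\geq\delta\sqrt\ep/C$ on a set of positive measure when $\ep$ is small. This set lies in the middle third of the horizon.
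\end{proof}

\section{Proof of Theorem \ref{t3}}
\label{appC}

\begin{proof}
Start from $w_1$ at $t_0=0$ with speed $v_1=1$. At time $t_{i-1}$ choose $j_i=1$ if $\cos\ep t_{i-1}\leq0$, and $j_i=2$ otherwise. Move towards $o_{j_i}$ with speed $v_i$ until the circle is reached, at a time $t_i$. Then jump, and define $v_{i+1}>0$ by (\ref{speed}).

Suppose inductively that $v_1,\dots,v_i\geq\frac12$. The arrival is then transversal and $v_{i+1}$ is well defined. The duration $\tau_i=t_i-t_{i-1}$ satisfies $1.99\leq v_i\tau_i\leq7$. By the choice of $j_i$, $\lambda'_{j_i}(\ep t_i)=-\alpha|\cos\ep t_{i-1}|+O(\ep)$. So (\ref{speed}) gives
\[
\frac{\alpha}{7}\,\ep\tau_i|\cos\ep t_{i-1}|-C\ep^2\tau_i\ \leq\ \log v_{i+1}-\log v_i\ \leq\ C\ep\tau_i .
\]
We sum these inequalities and use $\int_0^s|\cos\sigma|\,d\sigma\geq s/2-1/4$. For small $\ep$,
\[
\frac{\alpha\ep t_i}{15}-\frac{\alpha}{28}\ \leq\ \log v_{i+1}\ \leq\ C\ep t_i .
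\]
This closes the induction and gives the stated bounds on the speed. The upper bound also shows that the $t_i$ cannot accumulate in finite time.

On each arc $p=-\dot x$ is constant and $u=\dot x$ minimizes $\frac12|u|^2+\langle p,u\rangle$. At $t_i$, the covector $p^{-}$ is normal to the circle, while $T^{*}\zeta=0$ and $D_t^{*}\zeta=0$. Take for $dN$ the differential of $|x-o_{j_i}|-3+\lambda_{j_i}(\ep t)$. The first relation of (\ref{hmp}) holds with $\mu=v_i$. The second reads $-v_i^2/2=-v_{i+1}^2/2-\ep v_i\lambda'_{j_i}(\ep t_i)$, which is (\ref{speed}).
\end{proof}

\end{document}
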